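# A Short Proof of the Redescending Property of γ-ABC

Claude

*Autonomous unpublished manuscript*

## Abstract

γ-ABC is a version of approximate Bayesian computation (ABC) that compares datasets through a nearest-neighbor estimator of the γ-divergence. Its main guarantee, due to Fujisawa, Teshima, Sato, and Sugiyama, bounds the effect on the posterior of an outlier that moves to infinity. The published proof relies on higher-order Voronoi diagrams and on zero sets of real analytic functions of several variables. We prove the same theorem, with the same assumptions and constant, from one algebraic identity and bounded convergence. As supplements, we give a two-sided bound and show that a small change of normalization makes the limiting effect of the outlier exactly zero.

## 1 Introduction

Approximate Bayesian computation (ABC) fits a model that can be simulated but whose likelihood is unavailable (see [9] for a survey). A parameter drawn from the prior is kept when the discrepancy between its simulated data and the observed data falls below a tolerance. The response of ABC to outliers therefore depends on the discrepancy. Robust choices have been built from M-estimating functions [13] and from minimum distance methods [2].

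Fujisawa et al. [5] chose a $k$-nearest-neighbor ($k$-NN) estimator of the γ-divergence [3]. Their main result [5, Theorem 1] bounds the limit of the posterior's sensitivity curve as an added observation goes to infinity. It is a finite-sample form of the *redescending property* [10]. Later robustness theorems concern other posteriors, such as those for graphical models [12], score matching [1], and joint inference of model and contamination [4]. We know of no proof of this theorem other than the original.

The difficult part of that proof is passing to the limit in the discontinuous acceptance rule. For this purpose, [5, Proposition 1] partitions space into cells on which all nearest-neighbor relations are constant, and shows that the level sets of the estimator are null in each cell. However, the passage to the limit only requires that the law of the estimator have no atom at one point. The theorem already assumes that its distribution function is Lipschitz, and hence that it has no atoms at all. In [5] this assumption enters only in the last inequality. Using it earlier removes the whole geometric argument. Table 1 compares the two proofs.

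**Table 1:** Ingredients of the two proofs.

| Step | Fujisawa et al. [5] | This paper |
|---|---|---|
| Effect of the outlier | Expansion of a difference of estimators | Read off from Eq. (2) |
| No mass at the threshold | Distance rankings, Voronoi diagrams of all orders, analytic zero sets | The assumed continuity |
| Limit of the posterior | Indicator inequalities, a countable union of level sets, slicing, bounded convergence | Bounded convergence |
| Final bound | Expansion of a difference of ratios | Monotonicity of the denominator |

Two ingredients are borrowed. The outline of our proof, including the fact that a distant outlier shifts the tolerance, comes from [5]. The principle that such posteriors converge when the discrepancy converges almost surely, with no mass at the threshold, is standard. It appears in Miller and Dunson [11, Section 5.1], and a related large-sample result is in Jiang et al. [7]. We prove everything that we use from these works.

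This paper makes the following contributions.

- We give a short proof of [5, Theorem 1] at full strength (Section 3). The complete argument is in Appendices A.1 and A.2.
- We show, by translating the simulated sample, that the limiting posterior can be identified without Voronoi diagrams even when the Lipschitz assumption is dropped (Section 4.1).
- We derive a two-sided bound and an exactly redescending variant (Section 4.2).

Section 2 fixes the setting, and Section 3 states the theorem. Section 4 contains the supplements, none of which is used to prove the theorem. Section 5 concludes.

## 2 Preliminaries

This section recalls the posterior and the estimator studied in [5].

### 2.1 Approximate Bayesian Computation

Let $\pi$ be a prior probability density on $\Theta$. Let $p_\theta(y)$ be a jointly measurable family of probability densities on $\mathbb R^d$. The observed data $X^n=(X_1,\dots,X_n)$ are fixed. Under $P_\theta$, the simulated data $Y^m=(Y_1,\dots,Y_m)$ are i.i.d. with density $p_\theta$.

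**Definition 1 (ABC posterior).** For a discrepancy $D$ and a tolerance $\epsilon>0$, set

$$
\pi(\theta\mid X^n,D,\epsilon)
=\frac{\pi(\theta)\,P_\theta\big(D(X^n\|Y^m)<\epsilon\big)}
{\int\pi(\theta')\,P_{\theta'}\big(D(X^n\|Y^m)<\epsilon\big)\,\mathrm d\theta'} .
$$

### 2.2 Nearest-Neighbor Estimation of the γ-divergence

Fix $\gamma>0$ and an integer $1\le k<\min\{n,m\}$. We use three Euclidean $k$-NN distances:

- $\rho_k(i)$, from $X_i$ to the other observed points;
- $\nu_k(i)$, from $X_i$ to the simulated points;
- $\bar\rho_k(j)$, from $Y_j$ to the other simulated points.

Substituting the $k$-NN density estimates of [8] into the γ-divergence gives the following discrepancy.

**Definition 2 (γ-divergence estimator [5]).**

$$
\widehat D_\gamma(X^n\|Y^m)=\frac1{\gamma(1+\gamma)}\log
\frac{\Big(\frac1n\sum_{i}\big[(n-1)\rho_k(i)^d\big]^{-\gamma}\Big)
\Big(\frac1m\sum_{j}\big[(m-1)\bar\rho_k(j)^d\big]^{-\gamma}\Big)^{\gamma}}
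{\Big(\frac1n\sum_{i}\big[m\,\nu_k(i)^d\big]^{-\gamma}\Big)^{1+\gamma}} .
\tag{1}
$$

We write

$$
F_\theta(t)=P_\theta\big(\widehat D_\gamma(X^n\|Y^m)<t\big),
\qquad
\Lambda_n=\int\pi(\theta')F_{\theta'}(\epsilon)\,\mathrm d\theta' .
$$

The γ-ABC posterior is then

$$
\hat\pi(\theta\mid X^n)=\pi(\theta\mid X^n,\widehat D_\gamma,\epsilon)=\frac{\pi(\theta)F_\theta(\epsilon)}{\Lambda_n}.
$$

As in [5], the estimator and the posterior are taken to be well defined. That is, every $\rho_k(i)$ is positive and $\Lambda_n>0$.

## 3 Robustness of γ-ABC

We first rewrite the estimator so that the effect of an added point is visible. We then state the theorem.

### 3.1 Decomposition of the Estimator

Put $A=\sum_{i=1}^n\rho_k(i)^{-d\gamma}$ and $B=\sum_{i=1}^n\nu_k(i)^{-d\gamma}$. Collecting factors in Eq. (1) gives

$$
\widehat D_\gamma(X^n\|Y^m)
=\frac{1}{\gamma(1+\gamma)}\log\frac{A}{B^{1+\gamma}}
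+\frac1{1+\gamma}\log\frac n{n-1}+C(Y^m),
\tag{2}
$$

where $C(Y^m)$ does not involve the observed data or $n$ (see Appendix A.1). When $n$ increases by one, the middle term decreases by

$$
\delta_n=\frac1{1+\gamma}\Big(\log\frac n{n-1}-\log\frac{n+1}n\Big)
=-\frac1{1+\gamma}\log\Big(1-\frac1{n^2}\Big)>0 .
\tag{3}
$$

### 3.2 Sensitivity to an Extreme Outlier

Let $X^n_{[X_0]}=(X_0,X_1,\dots,X_n)$ be the observed data with one point added.

**Definition 3 (Sensitivity curve [5, 6]).**

$$
\mathrm{SC}^\theta_{n+1}(X_0)=(n+1)\Big(\hat\pi(\theta\mid X^n_{[X_0]})-\hat\pi(\theta\mid X^n)\Big).
$$

**Theorem 1 (Sensitivity curve bound [5, Theorem 1]).** *Let $k<\min\{n,m\}$, and let $F_\theta$ be $\beta$-Lipschitz for every $\theta\in\Theta$. For every $\theta$, the following limit exists and satisfies*

$$
\lim_{\|X_0\|\to\infty}\mathrm{SC}^\theta_{n+1}(X_0)
\le-\frac{\beta\,\pi(\theta)}{\Lambda_n(1+\gamma)}\log\Big(1-\frac1{n^2}\Big)^{n+1}.
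\tag{4}
$$

*The bound tends to $0$ as $n\to\infty$ whenever $\Lambda_n$ has a nonzero limit.*

Appendix A.2 gives the proof. The idea is that a distant point contributes nothing to $A$ or $B$ in the limit, so Eq. (2) registers it only through the sample size. Its effect is thus to raise the tolerance by $\delta_n$:

$$
\lim_{\|X_0\|\to\infty}\hat\pi(\theta\mid X^n_{[X_0]})
=\frac{\pi(\theta)F_\theta(\epsilon+\delta_n)}{\int\pi(\theta')F_{\theta'}(\epsilon+\delta_n)\,\mathrm d\theta'} .
\tag{5}
$$

## 4 Further Analysis of the Limiting Posterior

This section records three supplements, which are proved in Appendix B.

### 4.1 The Limit without the Lipschitz Assumption

The argument in [5] obtains Eq. (5) without using the Lipschitz assumption. Theorem 1 does not claim this, but it too has a short proof.

**Proposition 1 (Absence of atoms).** *In the setting of Section 2, $P_\theta\big(\widehat D_\gamma(X^n\|Y^m)=u\big)=0$ for all $\theta\in\Theta$ and $u\in\mathbb R$. Consequently, Eq. (5) holds without the Lipschitz assumption.*

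The proof in [5] varies one simulated point, which changes the neighbor relations within $Y^m$. We translate all the simulated points together. This leaves $C(Y^m)$ fixed and reduces the question to one real variable.

### 4.2 Two-Sided Bound and Exact Redescent

Eq. (4) limits how much the posterior density can increase. Eq. (5) also limits how much it can decrease.

**Corollary 1 (Two-sided bound).** *Under the assumptions of Theorem 1, let $S(\theta)$ be the limit in Eq. (4), and let $b_n=\beta/\big((1+\gamma)(n-1)\Lambda_n\big)$. Then*

$$
-b_n\,\hat\pi(\theta\mid X^n)\le S(\theta)\le b_n\,\pi(\theta),
\qquad
\int|S(\theta)|\,\mathrm d\theta\le2b_n .
$$

The remaining effect of the outlier is caused entirely by the factor $n-1$ in Eq. (1).

**Corollary 2 (Exact redescent).** *Define $\widetilde D_\gamma$ for every sample size $n$ by replacing $n-1$ with $n$ in Eq. (1). Suppose that $\pi(\theta\mid X^n,\widetilde D_\gamma,\epsilon)$ has a positive normalizing constant. Then, for every $\theta$, its sensitivity curve tends to $0$ as $\|X_0\|\to\infty$ with $n$ fixed. No Lipschitz assumption is needed.*

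## 5 Conclusion and Discussion

We have shown that the robustness theorem for γ-ABC follows from Eq. (2) and bounded convergence, because its Lipschitz hypothesis already excludes mass at the acceptance threshold.

Like the original theorem, our results concern an outlier that goes to infinity while the other observations stay fixed. They do not bound the sensitivity curve uniformly over the position of the outlier. The separate results of [5] on asymptotic unbiasedness and almost sure convergence of the estimator are neither used nor reproved here.

## A Proof of the Robustness Property

### A.1 Notation and Derivation of Eq. (2)

Abbreviate $D=\widehat D_\gamma(X^n\|Y^m)$ and $D_{[X_0]}=\widehat D_\gamma(X^n_{[X_0]}\|Y^m)$. Let $G$ be the open set of samples $Y^m$ whose points differ from each other and from $X_1,\dots,X_n$. Then $D$ is finite on $G$, and $P_\theta(G)=1$ because $p_\theta$ is a density.

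Inside the logarithm of Eq. (1), the normalizing factors involving $n$ multiply to

$$
n^{-1}(n-1)^{-\gamma}\,n^{1+\gamma}=\Big(\frac n{n-1}\Big)^{\gamma}.
$$

This gives Eq. (2), with

$$
C(Y^m)=\log m+\frac1{1+\gamma}\log\Big(\frac1m\sum_{j=1}^m\big[(m-1)\bar\rho_k(j)^d\big]^{-\gamma}\Big).
$$

### A.2 Proof of Theorem 1

Let $\|X_0\|\to\infty$ along an arbitrary sequence.

**Step 1: the estimator.** Fix $Y^m\in G$. Adding $X_0$ changes neither $C(Y^m)$ nor $\nu_k(1),\dots,\nu_k(n)$. It also leaves $\rho_k(i)$ unchanged once $\|X_0-X_i\|>\rho_k(i)$. Eventually, then, $A$ and $B$ only gain the terms $\rho_k(0)^{-d\gamma}$ and $\nu_k(0)^{-d\gamma}$. Both tend to $0$, since the distances from $X_0$ to $X_1,\dots,X_n,Y_1,\dots,Y_m$ all tend to infinity. By Eqs. (2) and (3),

$$
D_{[X_0]}\to D-\delta_n .
$$

**Step 2: the posterior.** Since $F_\theta$ is continuous, $P_\theta(D=\epsilon+\delta_n)=0$. Step 1 therefore gives

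$$
\mathbf 1\{D_{[X_0]}<\epsilon\}\to\mathbf 1\{D<\epsilon+\delta_n\}\qquad P_\theta\text{-almost surely}.
$$

By bounded convergence, $P_\theta(D_{[X_0]}<\epsilon)\to F_\theta(\epsilon+\delta_n)$ for every $\theta$. By bounded convergence under the prior, the normalizing constant of the contaminated posterior tends to

$$
\Lambda_n'=\int\pi(\theta')F_{\theta'}(\epsilon+\delta_n)\,\mathrm d\theta' .
$$

Each $F_{\theta'}$ is nondecreasing, so $\Lambda_n'\ge\Lambda_n>0$. This proves Eq. (5), and in particular the limit in Eq. (4) exists.

**Step 3: the bound.** By $\Lambda_n'\ge\Lambda_n$ and the Lipschitz assumption,

$$
\lim_{\|X_0\|\to\infty}\mathrm{SC}^\theta_{n+1}(X_0)
=(n+1)\,\pi(\theta)\Big(\frac{F_\theta(\epsilon+\delta_n)}{\Lambda_n'}-\frac{F_\theta(\epsilon)}{\Lambda_n}\Big)
\le\frac{\beta\,\pi(\theta)}{\Lambda_n}\,(n+1)\delta_n .
$$

By Eq. (3), this is Eq. (4). The last assertion of the theorem follows from

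$$
0<(n+1)\delta_n=\frac{n+1}{1+\gamma}\log\Big(1+\frac1{n^2-1}\Big)\le\frac1{(1+\gamma)(n-1)} .
\tag{6}
$$

∎

### A.3 Remarks

**Remark 1 (Dependence of $\beta$ on $n$).** As in [5], the last assertion of Theorem 1 treats $\beta$ as fixed. If the Lipschitz constant $\beta_n$ varies with $n$, Eq. (6) shows that $\beta_n/(n\Lambda_n)\to0$ is enough. This allowance is useful, because $\beta_n$ must diverge when the law of $D$ concentrates at a point.

## B Proofs for the Further Analysis

### B.1 Proof of Proposition 1

Let $N=\{Y^m\in G:D=u\}$, which is a Borel set because $D$ is continuous on $G$. It suffices to show that $N$ has Lebesgue measure zero. Fix a unit vector $e\in\mathbb R^d$ and write $Y^m+te=(Y_1+te,\dots,Y_m+te)$. By Fubini's theorem, it is enough to show that each of the parallel lines $\{Y^m+te:t\in\mathbb R\}$ meets $N$ in a countable set.

Take such a line through a point $Y^m\in N$, and let $b\in(0,\infty)$ be the value of $B$ at that point. Both $A$ and $C$ are constant along the line. By Eq. (2), if $Y^m+te\in N$, then $B=b$ there as well. Hence $t$ solves

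$$
g_\sigma(t):=\sum_{i=1}^n\|X_i-Y_{\sigma(i)}-te\|^{-d\gamma}=b
$$

for one of the finitely many maps $\sigma:\{1,\dots,n\}\to\{1,\dots,m\}$.

Each $g_\sigma$ has at most $n$ singular points and is real analytic on the complementary open intervals. On each such interval it tends to $\infty$ at a finite endpoint and to $0$ at an infinite endpoint, so it is not identically $b$. The zeros of $g_\sigma-b$ in that interval are therefore isolated, and hence countable. This proves the first claim.

Steps 1 and 2 of Appendix A.2 use the Lipschitz assumption only to obtain $P_\theta(D=\epsilon+\delta_n)=0$. They now give Eq. (5) without it. ∎

### B.2 Proof of Corollary 1

The upper bound follows from Eqs. (4) and (6). For the lower bound, the Lipschitz assumption gives $\Lambda_n'\le\Lambda_n+\beta\delta_n$, so

$$
\frac{\pi(\theta)F_\theta(\epsilon+\delta_n)}{\Lambda_n'}
\ge\frac{\Lambda_n}{\Lambda_n+\beta\delta_n}\,\hat\pi(\theta\mid X^n)
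\ge\Big(1-\frac{\beta\delta_n}{\Lambda_n}\Big)\hat\pi(\theta\mid X^n).
$$

Subtract $\hat\pi(\theta\mid X^n)$, multiply by $n+1$, and apply Eq. (6).

By Eq. (5), $S$ is a multiple of a difference of probability densities, so $\int S=0$. Therefore $\int|S|=2\int\max\{S,0\}\le2b_n$. ∎

### B.3 Proof of Corollary 2

Replacing $n-1$ with $n$ deletes the middle term of Eq. (2). Step 1 of Appendix A.2 then gives

$$
\widetilde D_\gamma(X^n_{[X_0]}\|Y^m)\to\widetilde D_\gamma(X^n\|Y^m)\qquad\text{for all }Y^m\in G .
$$

The limit differs from $D$ by a constant, so its law has no atoms by Proposition 1. Step 2, with $\delta_n$ replaced by $0$, shows that the contaminated posterior converges at every $\theta$ to $\pi(\theta\mid X^n,\widetilde D_\gamma,\epsilon)$. ∎
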